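\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\VK}{\mathbf{K}}
\newcommand{\VI}{\mathbf{I}}
\newcommand{\xbs}{\boldsymbol{\mathsf{x}}}
\newcommand{\ybs}{\boldsymbol{\mathsf{y}}}
\newcommand{\cbs}{\boldsymbol{\mathsf{c}}}
\newcommand{\dbs}{\boldsymbol{\mathsf{d}}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\Valpha}{\boldsymbol{\alpha}}

\title{A Short Proof of the Convergence Rate of\\
Laplacian Pyramid Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Laplacian pyramid (LP) fits data by applying kernel ridge regression (KRR)
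to successive residuals, with a Gaussian kernel whose bandwidth is halved at
every step. Oslandsbotn, Kereta, Naumova, Freund and Cloninger gave an explicit
convergence rate for this scheme. The rate depends on a lower bound for the
smallest eigenvalue of a Gaussian kernel matrix, which is usually derived from
Bessel function estimates or from an Ingham-type inequality.

We give a self-contained proof that needs neither. We place a tent function at
each training point and apply Jensen's inequality once in the frequency domain.
Together with a geometric series, this yields the full rate with its original
constants. We also show that one per-level inequality in the original statement
is false as printed, and that a shift of one index repairs it with no loss in
the rate.
\end{abstract}

\section{Introduction}
The accuracy of kernel ridge regression (KRR) depends strongly on the bandwidth
of the kernel. The Laplacian pyramid (LP) \cite{BurtAdelson,RabinCoifman} avoids
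committing to one bandwidth by passing through a decreasing sequence of them.
Its combination with KRR underlies the streaming algorithm \textsf{StreaMRAK} of
Oslandsbotn et al.\ \cite{StreaMRAK}. Their main theorem
\cite[Thm.~5.5, with Thm.~5.4]{StreaMRAK} says how fast the training error
decays as levels are added. This paper gives a short proof of that rate.

\subsection{Setting}
Let $\xbs_1,\dots,\xbs_n\in\bbR^D$ be distinct points, where $n\ge2$ and
$D\ge1$, and let $\delta=\min_{i\ne j}\|\xbs_i-\xbs_j\|$. The labels are
$y_i=f(\xbs_i)$ for an arbitrary real function $f$. We fix a regularization
parameter $\lambda>0$ and an initial bandwidth $r_0>0$, and put $r_l=2^{-l}r_0$.
As in the theorem of \cite{StreaMRAK}, there is no sub-sampling.

\subsection{Contribution and comparison to related work}
We offer the following.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} A direct lower bound for the smallest eigenvalue of a Gaussian
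kernel matrix (Prop.~\ref{prop:tent}). It implies the first bound of
\cite[Thm.~5.5]{StreaMRAK}, which holds at all levels.
\item\label{C2} A derivation of the second bound, which concerns fine levels,
from one geometric series (Prop.~\ref{prop:fine}), and a correction to its
statement (Remark~\ref{rem:printed}).
\end{enumerate}

The main difficulty lies in \ref{C1}. In \cite{StreaMRAK} the eigenvalue bound
is quoted from Wendland \cite[Cor.~12.4]{Wendland}, who follows Narcowich and
Ward \cite{NarcowichWard} and Schaback \cite{Schaback}. That proof constructs a
band-limited kernel whose Fourier transform lies below that of the Gaussian. It
then estimates the decay of this kernel through Bessel functions, sums over
shells, and tunes the band limit until the new matrix is diagonally dominant.

Diederichs and Iske \cite{DiederichsIske} obtained better constants from
estimates for exponential sums. The simplest earlier proof we know is due to
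Wenzel and Iske \cite[Thm.~4, Remark~6]{WenzelIske}. It restricts a Fourier
integral to a ball and applies a multivariate Ingham inequality. The work there
is in proving that inequality with explicit constants, which involve the first
Dirichlet eigenvalue of a ball.

We start from the same Fourier integral as these authors, but we do not restrict
it to a ball. Since the Gaussian is a convex function of the squared frequency,
a single second moment suffices to bound the integral from below. Thus no
band-limited kernel, Ingham inequality or eigenfunction is needed.

The ingredients are classical. Orthogonality obtained from a function of small
support goes back to Ingham \cite{Ingham}, and the multivariate version of his
method \cite[Ch.~8]{KomornikLoreti} is the closest relative of our argument.
Compactly supported test functions are also used for covariance matrices in
\cite{BachocFurrer}. Our Jensen step is the spectral inequality
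$\langle u,e^{-A}u\rangle\ge e^{-\langle u,Au\rangle}$, for $\|u\|=1$, often named
after Peierls and Bogoliubov. We know of no earlier use of this combination for
kernel matrices.

For \ref{C2} we keep the strategy of Leeb \cite{Leeb} and of \cite{StreaMRAK},
namely Gershgorin's theorem and a volume count. They use dyadic shells and a
polynomial majorant of the kernel, whose degree is then optimized in
\cite{StreaMRAK}. Shells of constant width make the majorant and the
optimization unnecessary. The recursion for the residuals is also found in these
two papers.

\subsection{Organization of the paper}
Section~\ref{sec:kernel} recalls the estimator. Section~\ref{sec:analysis}
proves the two eigenvalue bounds and states the convergence theorems, and
Section~\ref{sec:outlook} indicates where the argument has room to spare. The
Appendix deduces the theorems from the eigenvalue bounds.

\subsection{Notation}
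Vectors and matrices are bold, and $f([\xbs_n])$ is the vector with entries
$f(\xbs_i)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for
the norm of $L^2(\bbR^D)$. The Fourier transform is
$\CF u(\om)=\int u(\xbs)e^{-\mathrm{i}\om\cdot\xbs}\,d\xbs$. We abbreviate
$G=\Gamma(D/2+1)$, so that a ball of radius $\rho$ has volume
$\pi^{D/2}\rho^D/G$.

\section{Kernel methods}\label{sec:kernel}
For $r>0$, let $\VK(r)$ be the $n\times n$ matrix with entries
$\exp(-\|\xbs_i-\xbs_j\|^2/2r^2)$, and let $\sigma(r)$ be its smallest
eigenvalue. The Gaussian is its own Fourier transform up to scaling, so for
$\cbs\in\bbR^n$,
\begin{equation}\label{eq:fourier}
\cbs^\top\VK(r)\cbs=\Big(\frac{r^2}{2\pi}\Big)^{D/2}
\int_{\bbR^D}|S(\om)|^2e^{-r^2\|\om\|^2/2}\,d\om,
\qquad S(\om)=\sum_{j=1}^n c_je^{-\mathrm{i}\om\cdot\xbs_j}.
\end{equation}

\subsection{The Laplacian pyramid}
Write $\VK^{(l)}=\VK(r_l)$ and $\ybs=f([\xbs_n])$. Starting from
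$\widehat f^{(-1)}=0$, level $l\ge0$ applies KRR to the residual
$\dbs^{(l)}=\ybs-\widehat f^{(l-1)}([\xbs_n])$:
\begin{equation}\label{eq:LP}
\widehat f^{(l)}(\xbs)=\widehat f^{(l-1)}(\xbs)
+\sum_{i=1}^n\alpha_i^{(l)}e^{-\|\xbs-\xbs_i\|^2/2r_l^2},
\qquad \Valpha^{(l)}=(\VK^{(l)}+n\lambda\VI)^{-1}\dbs^{(l)}.
\end{equation}
We denote the training error by $E_l=\|\widehat f^{(l)}([\xbs_n])-\ybs\|$. As in
\cite{StreaMRAK}, we set
\begin{equation}\label{eq:eps}
\varepsilon(l)=\frac{\sigma(r_l)}{n\lambda+\sigma(r_l)},
\qquad\text{so that}\qquad
1-\varepsilon(l)=\Big(1+\frac{\sigma(r_l)}{n\lambda}\Big)^{-1}.
\end{equation}

\section{Analysis}\label{sec:analysis}
By Eq.~\eqref{eq:eps}, bounding $1-\varepsilon(l)$ from above amounts to
bounding $\sigma(r_l)$ from below. We do this first, and then state the
consequences for the LP.

\subsection{Analysis of the kernel matrix}

\begin{proposition}\label{prop:tent}
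For all $r>0$ and $0<\rho\le\delta/2$,
\[
\sigma(r)\ge G\Big(\frac{\sqrt2\,r}{\rho}\Big)^D
\exp\Big(-\frac{(D+1)(D+2)\,r^2}{4\rho^2}\Big)>0.
\]
\end{proposition}

\begin{proof}
Let $\phi(\xbs)=\max\{\rho-\|\xbs\|,0\}$, and let $V=\pi^{D/2}\rho^D/G$ be the
volume of its support. This function is Lipschitz, hence in $H^1(\bbR^D)$, and
\[
\|\nabla\phi\|_2^2=V,\qquad
\|\phi\|_2^2=DV\rho^2\int_0^1(1-t)^2t^{D-1}\,dt=\frac{2V\rho^2}{(D+1)(D+2)}.
\]
Take a unit vector $\cbs\in\bbR^n$ and put $u=\sum_jc_j\phi(\cdot-\xbs_j)$. The
tents do not overlap, so $\|u\|_2=\|\phi\|_2$ and
$\|\nabla u\|_2=\|\nabla\phi\|_2$. By Plancherel's theorem,
$p=|\CF u|^2/\big((2\pi)^D\|\phi\|_2^2\big)$ is a probability density with
second moment
\[
\int\|\om\|^2p(\om)\,d\om=\frac{\|\nabla\phi\|_2^2}{\|\phi\|_2^2}
=\frac{(D+1)(D+2)}{2\rho^2}.
\]
Moreover, $\CF u=S\,\CF\phi$, and $|\CF\phi|^2\le V\|\phi\|_2^2$ by
Cauchy--Schwarz. Hence $|S|^2\ge(2\pi)^Dp/V$. Eq.~\eqref{eq:fourier} and Jensen's
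inequality now give
\[
\cbs^\top\VK(r)\cbs
\ge\frac{(2\pi r^2)^{D/2}}{V}\int e^{-r^2\|\om\|^2/2}p(\om)\,d\om
\ge\frac{(2\pi r^2)^{D/2}}{V}\exp\Big(-\frac{(D+1)(D+2)\,r^2}{4\rho^2}\Big).
\]
The prefactor equals $G(\sqrt2\,r/\rho)^D$.
\end{proof}

The next estimate takes over when the bandwidth is small compared with $\delta$.

\begin{proposition}\label{prop:fine}
For all $r>0$, with $q=e^{-\delta^2/2r^2}$, we have $\sigma(r)>1-2\cdot5^Dq$.
\end{proposition}

\begin{proof}
Put $\theta=5^Dq$. Since $\sigma(r)>0$, we may assume $\theta<1/2$. Fix $i$ and
an integer $k\ge1$, and consider the points with
$k\delta\le\|\xbs_j-\xbs_i\|<(k+1)\delta$. The open balls of radius $\delta/2$
around them are disjoint and lie in a ball of radius $(k+3/2)\delta$. There are
therefore at most $(2k+3)^D\le5^{kD}$ such points. Each contributes an entry of
at most $q^{k^2}\le q^k$ to row $i$. The off-diagonal entries of that row thus
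sum to at most $\sum_{k\ge1}\theta^k<2\theta$. The diagonal entries equal $1$, so
Gershgorin's theorem gives the claim.
\end{proof}

\subsection{Convergence of the LP}
The first theorem reduces convergence to the numbers $\varepsilon(l)$, and
contains \cite[Thm.~5.4]{StreaMRAK}.

\begin{theorem}\label{thm:conv}
The sequence $\varepsilon(l)\in(0,1)$ is non-decreasing, and for all $L\ge0$,
\[
E_{L+1}\le E_0\prod_{l=0}^L\big(1-\varepsilon(l+1)\big)
\le E_0\prod_{l=0}^L\big(1-\varepsilon(l)\big).
\]
In particular, $E_L\le(1-\varepsilon(0))^LE_0\to0$ as $L\to\infty$.
\end{theorem}

The rate is expressed through the constants of \cite[Thm.~5.5]{StreaMRAK},
\[
C_{1,D}=\frac12(6\sqrt2)^DG^{\frac{D-1}{D+1}}
\Big(\frac\pi9\Big)^{\frac{D}{D+1}}\Big(\frac{r_0}{\delta}\Big)^D,
\qquad
C_{2,D}=1152\Big(\frac{\pi G^2}{9}\Big)^{\frac{2}{D+1}}
\Big(\frac{r_0}{\delta}\Big)^2,
\]
together with $C_3=\ln(1+1/4)+2\ln2=\ln5$ and
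$g(l)=4^{l-\log_2(r_0/\delta)}=\delta^2/r_l^2$. The two bounds stated there
involve the quantities
\[
B_1(l)=C_{1,D}2^{-Dl}\exp(-C_{2,D}4^{-l}),\qquad
B_2(l)=1-2^{1+\frac{C_3D-g(l)}{\ln2}}=1-2\cdot5^De^{-g(l)}.
\]

\begin{theorem}\label{thm:rate}
For every level $l\ge0$,
\begin{equation}\label{eq:first}
1-\varepsilon(l)\le\big(1+B_1(l)/n\lambda\big)^{-1}.
\end{equation}
Furthermore, each of the inequalities
\begin{align}
1-\varepsilon(l)&<\big(1+(1-2\cdot5^De^{-g(l)/2})/n\lambda\big)^{-1},
\label{eq:half}\\
1-\varepsilon(l+1)&<\big(1+B_2(l)/n\lambda\big)^{-1}\label{eq:second}
\end{align}
holds at every level where the expression being inverted is positive.
Consequently, for all $L\ge0$,
\begin{equation}\label{eq:rate}
\big\|\widehat f^{(L+1)}([\xbs_n])-f([\xbs_n])\big\|
\le\big\|\widehat f^{(0)}([\xbs_n])-f([\xbs_n])\big\|
\prod_{l=0}^L\Big(1+\frac{\max\{B_1(l),B_2(l)\}}{n\lambda}\Big)^{-1}.
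\end{equation}
\end{theorem}

Eq.~\eqref{eq:first} is exactly the first bound of \cite{StreaMRAK}.
Eq.~\eqref{eq:rate} is the convergence rate asserted there, with both bounds and
all constants unchanged. The second per-level bound, Eq.~\eqref{eq:second},
differs from the printed one, and the following remark shows that it has to.

\begin{remark}\label{rem:printed}\normalfont
In \cite[Thm.~5.5]{StreaMRAK}, Eq.~\eqref{eq:second} is stated with
$\varepsilon(l)$ on the left, for all $l>\log_2(\sqrt{D/2}\,r_0/\delta)$. This
version fails for every data set. Testing $\VK^{(l)}$ on the vector with entries
$\pm1/\sqrt2$ at a closest pair of points gives
\begin{equation}\label{eq:upper}
\sigma(r_l)\le1-e^{-g(l)/2}.
\end{equation}
The right side is at most $B_2(l)$ as soon as $e^{g(l)/2}\ge2\cdot5^D$, and then
$1-\varepsilon(l)\ge(1+B_2(l)/n\lambda)^{-1}$.

The cause is the use of $e\ge2^{1+1/\ln2}$ in \cite[App.~C.2]{StreaMRAK}, whereas
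$2^{1+1/\ln2}=2e$. Without this step the computation there gives
Eq.~\eqref{eq:half}. By Eq.~\eqref{eq:upper}, the factor $1/2$ in the exponent of
Eq.~\eqref{eq:half} cannot be increased. The rate is unaffected, because the step
from $\widehat f^{(l)}$ to $\widehat f^{(l+1)}$ uses the matrix $\VK^{(l+1)}$. It
is therefore governed by $\varepsilon(l+1)$, to which the printed bound does
apply.

The positivity condition is needed as well. For $D=1$, $r_0=\delta$ and $l=0$,
which is in the printed range, we have $B_2(0)=1-10/e<0$. The right side of
Eq.~\eqref{eq:second} is then negative for small $\lambda$.
\end{remark}

\section{Outlook}\label{sec:outlook}
Two choices in our proof were made for convenience.
\begin{enumerate}[label=(O\arabic*)]
\item \emph{The radius.} The Appendix takes $\rho=\delta/6$ in order to match the
prefactor $C_{1,D}$. At coarse levels $\rho=\delta/2$ is better. It gives the
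exponent $(D+1)(D+2)(r_l/\delta)^2$, which is less than a ninth of
$C_{2,D}4^{-l}$ by Eq.~\eqref{eq:constants}.
\item \emph{The profile.} The proof of Prop.~\ref{prop:tent} applies to any
nonzero $\phi\in H^1(\bbR^D)$ supported in the ball of radius $\rho$, and gives
the exponent $r^2\|\nabla\phi\|_2^2/(2\|\phi\|_2^2)$. The first Dirichlet
eigenfunction minimizes this quotient, which links our bound to that of
\cite{WenzelIske}. We use the tent because its integrals are immediate.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BachocFurrer} F.~Bachoc and R.~Furrer. On the smallest eigenvalues of
covariance matrices of multivariate spatial processes. arXiv:1602.02882, 2016.

\bibitem{BurtAdelson} P.~J. Burt and E.~H. Adelson. The Laplacian pyramid as a
compact image code. \emph{IEEE Trans. Commun.}, 31:532--540, 1983.

\bibitem{DiederichsIske} B.~Diederichs and A.~Iske. Improved estimates for
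condition numbers of radial basis function interpolation matrices.
\emph{J. Approx. Theory}, 238:38--51, 2019.

\bibitem{Ingham} A.~E. Ingham. Some trigonometrical inequalities with
applications to the theory of series. \emph{Math. Z.}, 41:367--379, 1936.

\bibitem{KomornikLoreti} V.~Komornik and P.~Loreti. \emph{Fourier Series in
Control Theory}. Springer, 2005.

\bibitem{Leeb} W.~Leeb. Properties of Laplacian pyramids for extension and
denoising. arXiv:1909.07974, 2019.

\bibitem{NarcowichWard} F.~J. Narcowich and J.~D. Ward. Norms of inverses and
condition numbers for matrices associated with scattered data.
\emph{J. Approx. Theory}, 64:69--94, 1991.

\bibitem{StreaMRAK} A.~Oslandsbotn, \v{Z}.~Kereta, V.~Naumova, Y.~Freund and
A.~Cloninger. StreaMRAK a streaming multi-resolution adaptive kernel algorithm.
arXiv:2108.10411, 2021. Statements and numbering refer to the arXiv text.

\bibitem{RabinCoifman} N.~Rabin and R.~R. Coifman. Heterogeneous datasets
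representation and learning using diffusion maps and Laplacian pyramids. In
\emph{Proc. SIAM Int. Conf. Data Mining}, 2012.

\bibitem{Schaback} R.~Schaback. Error estimates and condition numbers for radial
basis function interpolation. \emph{Adv. Comput. Math.}, 3:251--264, 1995.

\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge
University Press, 2004.

\bibitem{WenzelIske} T.~Wenzel and A.~Iske. Spectral alignment of kernel matrices
and applications. arXiv:2409.04263, 2024.
\end{thebibliography}

\section*{Appendix A. Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A.1 Proof of Thm.~\ref{thm:conv}}
Prop.~\ref{prop:tent} gives $\sigma(r_l)>0$, so $\varepsilon(l)\in(0,1)$. By
Eq.~\eqref{eq:LP},
\[
\dbs^{(l+1)}=\dbs^{(l)}-\VK^{(l)}\Valpha^{(l)}
=n\lambda(\VK^{(l)}+n\lambda\VI)^{-1}\dbs^{(l)},
\]
and the symmetric matrix on the right has norm $1-\varepsilon(l)$. Since
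$E_l=\|\dbs^{(l+1)}\|$, we get $E_{l+1}\le(1-\varepsilon(l+1))E_l$.

It remains to show $\sigma(r_{l+1})\ge\sigma(r_l)$. Writing $\circ$ for the
entrywise product, we have
\[
\VK^{(l+1)}-\sigma(r_l)\VI=\big(\VK^{(l)}-\sigma(r_l)\VI\big)\circ\VK(r_l/\sqrt3).
\]
Both factors are positive semidefinite. By the Schur product theorem, so is their
entrywise product.\hfill\qedsymbol

\subsection*{A.2 Proof of Thm.~\ref{thm:rate}}
Put $m=(\pi G^2/9)^{1/(D+1)}$. The constants then read
\[
C_{1,D}=\frac{\pi}{18m}\,G\Big(\frac{6\sqrt2\,r_0}{\delta}\Big)^D,
\qquad C_{2,D}=1152\,m^2\Big(\frac{r_0}{\delta}\Big)^2.
\]
We have $G\ge\int_{D/2}^\infty t^{D/2}e^{-t}\,dt\ge(D/2e)^{D/2}$. Using $\pi>3$,
$e<3$ and the inequality of arithmetic and geometric means, we obtain
\[
\frac1m\le\Big(3\cdot\Big(\frac6D\Big)^D\Big)^{\frac1{D+1}}\le\frac{9}{D+1}.
\]
Therefore
\begin{equation}\label{eq:constants}
\frac{\pi}{18m}\le\frac\pi4<1,\qquad 1152\,m^2\ge14(D+1)^2>9(D+1)(D+2).
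\end{equation}
Prop.~\ref{prop:tent} with $\rho=\delta/6$ now gives
\[
\sigma(r_l)\ge G\Big(\frac{6\sqrt2\,r_l}{\delta}\Big)^D
\exp\Big(-9(D+1)(D+2)\frac{r_l^2}{\delta^2}\Big)\ge B_1(l).
\]
Prop.~\ref{prop:fine}, applied at $r_l$ and at $r_{l+1}=r_l/2$, gives
\[
\sigma(r_l)>1-2\cdot5^De^{-g(l)/2},\qquad
\sigma(r_{l+1})>1-2\cdot5^De^{-2g(l)}>B_2(l).
\]
Substituting these three bounds into Eq.~\eqref{eq:eps} proves
Eqs.~\eqref{eq:first}--\eqref{eq:second}. Finally,
$\sigma(r_{l+1})\ge\sigma(r_l)$ yields
$\sigma(r_{l+1})\ge\max\{B_1(l),B_2(l)\}>0$, so Eq.~\eqref{eq:rate} follows from
the first inequality of Thm.~\ref{thm:conv}.\hfill\qedsymbol

\end{document}
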